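# Can a wrong prior repair the Naive Mean Field approximation in proportional high-dimensional Linear Regression?

Claude

*Autonomous unpublished manuscript*

## Abstract

When the numbers of features and observations are proportional, the Naive Mean Field (NMF) approximation misjudges posterior uncertainty, yet its mean square error can be numerically close to the Bayes risk. We ask whether the remaining gap can be closed by fitting a wrong model on purpose. The statistician may use any *iid* prior and any noise variance, or temperature, $s$, and may choose both from the data.

We work with a Gaussian design, away from phase transitions. For every non-Gaussian signal distribution with finite moments, every local optimum under every prior has excess risk at least $\exp(-C/\min(s,1))$. No convexity is assumed. The rate is sharp: for a class that includes Spike and Slab signals in the convex regime, we construct priors with excess risk at most $\exp(-c/s)$ for small $s$.

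Approaching the Bayes risk therefore forces the coverage of NMF credible intervals to zero. In the class above, the best coverage compatible with excess risk $\delta$ is of exact order $1/\sqrt{\log(1/\delta)}$. Gaussian signals are the only exception, and for them a single fit attains both the Bayes risk and nominal coverage.

## 1 Introduction

The Naive Mean Field (NMF) approximation replaces a posterior by the nearest product distribution. In linear regression it is accurate to leading order when $p=o(n)$ [13]. In proportional regimes it can fail [6], and the TAP correction is needed [4, 10]. Qiu [16] derived exact asymptotics for NMF when $n/p\to\alpha$ and the NMF penalty is strongly convex. Evaluated numerically, these asymptotics show a loose evidence bound and undercoverage, but a nearly optimal mean square error (MSE).

The results of [16] allow the fitted prior to differ from the true one. We treat this freedom as a resource and ask whether *an error in the model can cancel the error of the approximation*. The statistician has an entire distribution and a temperature to tune, and variational empirical Bayes methods tune both [9]. We show that cancellation is possible only for Gaussian signals, and we determine the cost of approaching it otherwise.

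We now fix the setup. The data follow
$$y=X\beta^\star+\epsilon,\qquad \epsilon\sim\mathcal N(0,\sigma^2I_n),\qquad \beta_i^\star\overset{iid}{\sim}\pi^\star ,$$
with $\sigma>0$ and $X,\beta^\star,\epsilon$ independent. Let $m=\mathbb E[\beta^\star\mid X,y]$ be the true posterior mean, and let $x_1,\dots,x_p$ be the columns of $X$. The statistician fits this model with prior $\pi^{\otimes p}$ and noise variance $s$.

**Definition 1 (Tilts and the NMF objective).** For $\gamma\in\mathbb R$ and $d>0$, let
$$K(\gamma,d)=\log\int e^{\gamma b-db^2/2}\pi(\mathrm db),\qquad \pi^{(\gamma,d)}(\mathrm db)=e^{\gamma b-db^2/2-K(\gamma,d)}\pi(\mathrm db).$$
Write $\dot K=\partial_\gamma K$ for the mean of the tilt, and $G(u,d)=\sup_\gamma\{\gamma u-K(\gamma,d)\}+K(0,d)$. With $d_i=\|x_i\|^2/s$, the NMF objective is
$$M_p(u)=\frac1{2s}\|y-Xu\|^2+\sum_{i=1}^p\Big[G(u_i,d_i)-\frac{d_iu_i^2}2\Big].$$

**Definition 2 (Fits and excess risk).** A *fit* is a triple $(\pi,s,u)$, where $\pi$ is any probability distribution on $\mathbb R$, $0<s\le p^{1/4}$, and $u$ is a local minimizer of $M_p$ with finite value. Its *excess risk* is $\mathcal E=\|u-m\|^2/p$.

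For a fit chosen from the data, $\mathcal E$ is exactly the amount by which its posterior expected loss per coordinate exceeds that of $m$.

Let $A$ be the off-diagonal part of $X^TX$, and put $z(u)=X^Ty-Au$. As a function of $u_i$ alone, $M_p$ equals the convex function $G(u_i,d_i)-z_i(u)u_i/s$ plus a constant. Hence the NMF marginals of a fit satisfy
$$Q_i=\pi^{(z_i(u)/s,\,d_i)},\qquad u_i=\mathbb E_{Q_i}[b].\tag{1}$$
Write $V_i$ for the variance of $Q_i$. If $\pi$ is a point mass, all $V_i$ vanish. Otherwise local minimality gives
$$s\nabla^2M_p(u)=A+\operatorname{diag}(s/V_i)\succeq0.\tag{2}$$

Two lines of earlier work are closest to ours. First, Advani and Ganguli [1] and Celentano and Montanari [5] showed that penalized least squares with a suitable penalty attains the Bayes risk under a log-concavity condition. NMF is also penalized least squares, but its penalty must come from a prior. We measure the cost of that restriction. The qualitative Theorem 2(a) below is essentially a low-temperature version of their result.

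Second, building on Gribonval [7], Liu [12] proved that no single penalty reproduces the posterior mean of a nondegenerate, compactly supported prior at two noise levels. In one dimension, this rules out an exact solution of our scalar problem (Lemma 4) for the one choice $(\pi,s)=(\pi^\star,\sigma^2)$. We treat all $(\pi,s)$ at once, remove the compactness assumption, and obtain the rate in $s$.

Guarantees for NMF empirical Bayes are given in [11, 14], in regimes where NMF is accurate. For Gaussian priors, it is known that cooling preserves the NMF mean; see [15]. We know of no earlier lower bound on the excess risk of NMF in the proportional regime that holds over all fitted priors.

## 2 Results

We first state the assumptions, then the two bounds, and finally some priors for which the bounds match.

### 2.1 Notations and main assumptions

Positive constants $c,C$ may change between lines. They depend only on $(\pi^\star,\alpha,\sigma)$ unless stated otherwise. "With high probability" (w.h.p.) means on an event whose probability tends to one as $p\to\infty$. Throughout, $(B,Z)\sim\pi^\star\otimes\mathcal N(0,1)$ and $\mu_2=\mathbb EB^2$.

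**Assumption 1 (Model).** We have $n=\lfloor\alpha p\rfloor$ with $\alpha\in(0,\infty)$, and $X_{ij}\overset{iid}\sim\mathcal N(0,1/n)$. The law $\pi^\star$ has all moments and is not a point mass.

**Assumption 2 (No phase transition).** For two independent draws $\beta^1,\beta^2$ from the true posterior, $\beta^1\cdot\beta^2/p$ converges in probability to a constant $q$.

The next lemma follows from the work of Barbier et al. [2].

**Lemma 1.** *Under Assumption 1, Assumption 2 holds for Lebesgue-almost every $(\alpha,\sigma^2)$.*

**Definition 3 (Scalar channel).** Put $v=\mu_2-q$, $\tau^2=\sigma^2+v/\alpha$, $Y=B+\tau Z$, and $\eta(x)=\mathbb E[B\mid Y=x]$.

Two further conditions are used only where we name them.

- **(C)** Convexity: $\sup_{\mathbb R}\eta'<1$.
- **(A)** Analyticity: $\inf_{\mathbb R}\eta'>0$, and $\eta$ extends holomorphically, with bounded derivative, to a strip around $\mathbb R$.

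### 2.2 Main results

Assumptions 1 and 2 are in force from here on. The lower bound holds for all fits simultaneously, so it covers any data-dependent choice of prior, temperature and local optimum.

**Theorem 1.** *Suppose $\pi^\star$ is not Gaussian. There is a constant $C_1$ such that, for each fixed $s_0\in(0,1]$, w.h.p. every fit with $s\ge s_0$ satisfies*
$$\mathcal E\ge e^{-C_1/s_0}.$$

In particular, well-specified NMF has a strictly positive MSE gap for every non-Gaussian $\pi^\star$. The next theorem shows that the dependence on $s_0$ is of the right order.

**Theorem 2.** *Suppose (C) holds.*

*(a) Let $\delta>0$. For each sufficiently small fixed $s$, there is a deterministic prior for which, w.h.p., $M_p$ is strongly convex and its minimizer has $\mathcal E\le\delta$.*

*(b) If (A) also holds, there is $c>0$ such that the same conclusion holds with $\mathcal E\le e^{-c/s}$ for each sufficiently small fixed $s$.*

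For non-Gaussian signals satisfying (C) and (A), the best excess risk at temperature $s$ is thus $\exp(-\Theta(1/s))$.

Maximizing the evidence lower bound over $s$ gives $s=\mathbb E_Q\|y-X\beta\|^2/n\ge\|y-Xu\|^2/n$. This never produces a temperature low enough to close the gap.

**Corollary 1 (Variational empirical Bayes).** *Suppose $\pi^\star$ is not Gaussian, and fix $\lambda>0$. There is $c_\lambda>0$ such that w.h.p. every fit with $s\ge\lambda\|y-Xu\|^2/n$ has $\mathcal E\ge c_\lambda$.*

### 2.3 Priors satisfying the conditions

The standing assumption of [16] is strong convexity of $F(u)=G(u,1/\sigma^2)-u^2/(2\sigma^2)$.

**Lemma 2.** *Suppose only Assumption 1.*

*(a) If $F$ is strongly convex for $\pi=\pi^\star$, then Assumption 2 and (C) hold for every $\alpha$.*

*(b) If $\pi^\star$ is a finite mixture of centered Gaussians, with a point mass at zero allowed as a component, then (A) holds for every value of $\tau>0$.*

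For example, take the Spike and Slab law $\pi^\star=\theta\delta_0+(1-\theta)\mathcal N(0,\Delta^2)$ with $0<\theta<1$. By [16, Lemma 6], $F$ is strongly convex if
$$\Big(1+\frac{2\theta}{1-\theta}\sqrt{1+\Delta^2/\sigma^2}\Big)\frac{\Delta^2}{\sigma^2+\Delta^2}<1.$$
All our upper and lower bounds then apply for every $\alpha$.

## 3 Uncertainty quantification: the cost of an accurate mean

Fix $\zeta\in(0,1)$; constants in statements about coverage may depend on it. Let $\hat q_{i,t}$ be the $t$-quantile of $Q_i$. The average coverage of a fit is
$$\mathcal R_\zeta=\frac1p\sum_{i=1}^p\mathbf 1\big\{\beta_i^\star\in[\hat q_{i,\zeta/2},\hat q_{i,1-\zeta/2}]\big\}.$$
For Gaussian signals, a wrong model repairs the coverage at no cost in accuracy.

**Proposition 1.** *Let $\pi^\star=\mathcal N(\mu,\Delta^2)$. Take $s=v(1+\sigma^2/\Delta^2)$ and $\pi=\mathcal N(\mu,s\Delta^2/\sigma^2)$. Then $\mathcal E=0$ and $\mathcal R_\zeta\to1-\zeta$ in probability.*

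For every other signal, the two goals conflict.

**Theorem 3.** *Suppose $\pi^\star$ is not Gaussian.*

*(a) For every $\varepsilon>0$ there is $\delta>0$ such that w.h.p. every fit with $\mathcal E\le\delta$ has $\mathcal R_\zeta\le\varepsilon$.*

*(b) Under (C) and (A), for each sufficiently small fixed $\delta$, w.h.p.*
$$\frac{c}{\sqrt{\log(1/\delta)}}\le\sup_{\text{fits with }\mathcal E\le\delta}\mathcal R_\zeta\le\frac{C}{\sqrt{\log(1/\delta)}}.$$

## 4 Discussion: Extensions and Limitations

Our theorems concern the mean and the intervals that NMF itself reports. They do not restrict TAP, or the recalibrated intervals of [16, Corollary 5].

The upper bounds are less general than the lower bound. They need (C), and the exponential rate needs (A), which excludes bounded signals. We do not know the correct rate for bounded signals, nor the sharp constant in the exponent in any case. The priors in Theorem 2 depend on $\pi^\star$, so they establish sharpness without giving an adaptive method.

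We let $p\to\infty$ before $s_0$ or $\delta$ tends to zero. Saddle points of $M_p$, temperatures above $p^{1/4}$ and non-Gaussian designs are not covered.

## 5 Proof strategy

The proofs reduce the problem to the approximation of one scalar function. Put
$$\kappa=1-\sigma^2/\tau^2,\qquad w(x)=(1-\kappa)x+\kappa\eta(x),\qquad z_i=z_i(m).$$

**Lemma 3.** *We have $0<\kappa<1$. The empirical distribution of $(\beta_i^\star,m_i,z_i)_{i\le p}$ converges in probability, in the $W_2$ distance, to the law of $(B,\eta(Y),w(Y))$.*

This is a form of the TAP equations [4, 10]. We include a proof that covers unbounded priors, using a rotation argument as in [3, 18].

Since $\eta'(x)=\operatorname{Var}(B\mid Y=x)/\tau^2>0$, the map $w$ is an increasing bijection of $\mathbb R$. Define $f=\eta\circ w^{-1}$. Then
$$f'\circ w=\frac{\eta'}{1-\kappa+\kappa\eta'}\in(0,1/\kappa),\qquad \frac1p\sum_i(m_i-f(z_i))^2\overset{P}\to0.\tag{3}$$
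Comparing (3) with (1), an accurate fit must have a scalar denoiser close to $f$.

Let $\mathcal L_s$ be the class of functions $\Phi=s\log\Lambda$, where $\Lambda(x)=\int e^{xb}\nu(\mathrm db)$ is finite on $\mathbb R$ and $\nu$ is a nonzero positive measure. Every NMF denoiser at temperature $s$ is the derivative of a member of $\mathcal L_s$.

**Lemma 4.** *If $\pi^\star$ is not Gaussian, there are $R\ge1$ and $C_0$ such that, for all $s>0$ and $\Phi\in\mathcal L_s$,*
$$\sup_{[-R,R]}|\Phi'-f|\ge e^{-C_0/\min(s,1)}.$$

The obstruction lies in the complex plane. For a non-Gaussian signal, $w$ has poles and is not injective, so the continuation of $f$ is multivalued. In contrast, $\Phi'$ is single-valued. The two-constants theorem makes this quantitative.

For the upper bound, we invert the Laplace transform along a short segment through the saddle point. The result is a positive density, and truncating the contour costs only an exponentially small error. The contour argument is modeled on Fourier inversion in analytic microlocal analysis [20].

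**Lemma 5.** *Let $g$ be holomorphic with bounded derivative on a strip around $\mathbb R$. Suppose $g$ is real on $\mathbb R$ and satisfies $a\le g'\le1-a'$ there, where $a,a'>0$. For small $s$ there is a prior $\pi_s$ with a positive density such that the following hold, with constants depending on $g$.*

*(i) $\sup_{x\in\mathbb R}|\dot K(x/s,1/s)-g(x)|\le e^{-c/s}$.*

*(ii) Uniformly in $\gamma\in\mathbb R$ and $|ds-1|\le s$, the law $\pi_s^{(\gamma,d)}$ has variance at most $(1-a'/2)s$ and bounded third central moment. Its equal-tailed $1-\zeta$ interval contains all points within $c_\zeta\sqrt s$ of its mean.*

One difficulty remains. The $d_i$ are not exactly equal, and an arbitrary prior can be very sensitive to their fluctuations. We use (2) to bound most of the variances $V_i$, which lets us attach a single $\Phi\in\mathcal L_s$ to each fit. Full proofs are in the Supplementary Materials.

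# Supplementary Materials

## A Technical lemmas and basic facts

Put $\varepsilon_p=p^{-2/5}$. By standard Gaussian estimates, w.h.p.
$$\|X\|_{\rm op}+\|A\|_{\rm op}\le C,\qquad \max_i\big|\|x_i\|^2-1\big|\le\varepsilon_p .$$
We work on this event whenever we discuss fits.

**Lemma 6 (Two-constants theorem, [17, §4.3]).** *Let $U\subset\mathbb C$ be a bounded domain, $I\subset U$ a nondegenerate compact segment, and $\xi\in U\setminus I$. There is $\theta\in(0,1)$ such that every bounded holomorphic $H$ on $U$ satisfies*
$$|H(\xi)|\le\big(\sup_I|H|\big)^{\theta}\big(\sup_U|H|\big)^{1-\theta}.$$

**Lemma 7.** *For every fit and every $\lambda>0$,*
$$\#\{i:V_i>\lambda s\}\le Cp/\lambda+o_P(p),$$
*where the last term depends only on $X$.*

*Proof.* Let $S$ be the set being counted, and assume it is nonempty. By (2), $A_{SS}\succeq-I/\lambda$. Since $A_{SS}$ has trace zero, its nuclear norm is at most $2|S|/\lambda$. Hence $\|A_{SS}\|_F^2\le2\|A\|_{\rm op}|S|/\lambda$.

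Define $W_{ij}=nA_{ij}^2-1$ for $i\ne j$, and $W_{ii}=0$. Then
$$n\|A_{SS}\|_F^2=|S|(|S|-1)+\mathbf 1_S^TW\mathbf 1_S\ge|S|\big(|S|-1-\|W\|_{\rm op}\big).$$
Therefore $|S|\le Cp/\lambda+1+\|W\|_{\rm op}$.

By the central limit theorem, $\sqrt n(A_{12},A_{23},A_{34},A_{41})$ converges to $\mathcal N(0,I_4)$, and its moments of each order are bounded. Thus $\mathbb E[W_{12}W_{23}W_{34}W_{41}]\to0$. Terms with a repeated index contribute $O(p^3)$ to $\mathbb E\operatorname{tr}W^4$. So $\mathbb E\operatorname{tr}W^4=o(p^4)$, and $\|W\|_{\rm op}=o_P(p)$. ∎

## B Proofs

### B.1 Regarding the assumptions

Let $\psi(r)=\mathbb E\log\int e^{rbB+\sqrt r\,bZ-rb^2/2}\pi^\star(\mathrm db)$, and consider
$$\max_{q\in[0,\mu_2]}\ \inf_{r\ge0}\Big\{\psi(r)-\frac{rq}2-\frac\alpha2\log(\alpha\sigma^2+\mu_2-q)\Big\}.\tag{4}$$
We use two results from [2, Proposition 1 and Theorem 2]:

- For each fixed value of $\alpha\sigma^2$, the maximizer in (4) is unique for almost every $\alpha$.
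- If the maximizer $q$ is unique, then $|\beta^1\cdot\beta^2|/p\to q$ in probability.

In the normalization of [2], our noise variance is $\sigma^2n/p=\alpha\sigma^2+O(1/p)$. Replacing it by $\alpha\sigma^2$ changes the joint law of the signal, the data and the posterior draws by $o(1)$ in total variation.

*Proof of Lemma 1.* It suffices to remove the absolute value when (4) has a unique maximizer $q>0$. Let $e=X^Ty/\|X^Ty\|$. In probability,
$$y^TX\beta^\star/p\to\mu_2,\qquad \|X^Ty\|^2/p\to\mu_2(1+1/\alpha)+\sigma^2 .$$
So $e\cdot\beta^\star/\sqrt p\to\sqrt{c_0}$ for some $c_0>0$. The same holds for each posterior draw, since it has the same joint law with the data as $\beta^\star$.

Let $P=I-ee^T$. Then $P\beta^1\cdot P\beta^2/p=\beta^1\cdot\beta^2/p-c_0+o_P(1)$. This variable has bounded moments of each order. The moments are nonnegative, because
$$\mathbb E(P\beta^1\cdot P\beta^2)^k=\mathbb E\big\|\mathbb E[(P\beta^1)^{\otimes k}\mid X,y]\big\|^2.$$
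If $\mathbb P(\beta^1\cdot\beta^2<0)\to\theta$ along a subsequence, it follows that $(1-\theta)(q-c_0)^k\ge\theta(q+c_0)^k$ for all odd $k$. Hence $\theta=0$. ∎

*Proof of Lemma 2.* (a) Let $p_t$ be the density of $Y_t=B+\sqrt tZ$, and put $\mathsf V_t(x)=\operatorname{Var}(B\mid Y_t=x)$. Then $-(\log p_t)''=(1-\mathsf V_t/t)/t$. Also $F''=1/\mathsf V_{\sigma^2}-1/\sigma^2$ at corresponding points. So strong convexity of $F$ means that $p_{\sigma^2}$ is strongly log-concave. Gaussian convolution preserves strong log-concavity [19]. Hence $\sup\mathsf V_t<t$ for every $t\ge\sigma^2$.

Put $\mathrm{mmse}(t)=\mathbb E\mathsf V_t(Y_t)$. By [8], $\mathrm{mmse}'(t)=\mathbb E\mathsf V_t(Y_t)^2/t^2$, which is at most $\mathrm{mmse}(t)/t$ for $t\ge\sigma^2$. Thus $\mathrm{mmse}(t)/t$ is nonincreasing there, and the equation $t=\sigma^2+\mathrm{mmse}(t)/\alpha$ has at most one solution.

Let $q$ maximize (4), and set $t=\sigma^2+(\mu_2-q)/\alpha$. Linearizing the convex logarithmic term shows that $q$ also maximizes
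$$q'\mapsto q'/(2t)+\inf_r\{\psi(r)-rq'/2\}.$$
Since $\psi$ is convex, duality gives $q=2\psi'(1/t)=\mu_2-\mathrm{mmse}(t)$. So $t$ solves the equation above, and $q$ is unique. Assumption 2 follows from the preceding proof, and (C) follows from $\eta'=\mathsf V_{\tau^2}/\tau^2$.

(b) For any $\pi^\star$, we have $\eta=\tau^2L'/L$, where
$$L(x)=\int e^{(xb-b^2/2)/\tau^2}\pi^\star(\mathrm db).\tag{5}$$
Here $L(x)=\sum_ka_ke^{\lambda_kx^2/2}$ with $a_k>0$ and distinct $\lambda_k\ge0$. Let $\lambda_1>0$ be the largest. On $|\operatorname{Im}x|\le1$,
$$L(x)=a_1e^{\lambda_1x^2/2}\big(1+O(e^{-c(\operatorname{Re}x)^2})\big).$$
So $L$ has finitely many zeros in this strip, and none is real. On a thinner strip, $\eta$ is holomorphic and $\eta'\to\tau^2\lambda_1>0$ at infinity. Together with $\eta'>0$ on $\mathbb R$, this gives (A). ∎

### B.2 The true posterior mean

*Proof of Lemma 3.* Let $S=\{1,2\}$, and use the subscript "$-$" for the other coordinates. Write $X_S=OT$ by Gram–Schmidt, so that $O^TO=I_2$ and $T\to I_2$ in probability. Complete $O$ to an orthogonal matrix $(O,O_\perp)$ that depends only on $X_S$. Put
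$$\mathcal D=(X_S,\ O_\perp^TX_-,\ O_\perp^Ty),\qquad\Gamma=O^TX_- .$$
The entries of $\Gamma$ are *iid* $\mathcal N(0,1/n)$ and independent of $(\mathcal D,\beta^\star,O^T\epsilon)$.

Let $\mu_-$ be the law of $\beta_-^\star$ given $\mathcal D$, let $\bar\beta$ be its mean, and put $\xi(\beta)=\Gamma(\beta-\bar\beta)$. The data are equivalent to $(\mathcal D,\Gamma,Y_S)$, where
$$Y_S=O^Ty-\Gamma\bar\beta=T\beta_S^\star+\xi(\beta_-^\star)+O^T\epsilon .$$
With $\varphi$ the $\mathcal N(0,\sigma^2I_2)$ density, the full posterior is therefore
$$\mu(\mathrm db,\mathrm d\beta)\propto\varphi\big(Y_S-Tb-\xi(\beta)\big)\,(\pi^\star)^{\otimes2}(\mathrm db)\,\mu_-(\mathrm d\beta).\tag{6}$$

*Step 1: overlaps under $\mu_-$.* Let $J(\beta)\le\varphi(0)$ be the integral over $b$ of the first factor in (6). For any event $E$ concerning two draws of $\beta$, and any $\varepsilon>0$,
$$\mu_-^{\otimes2}(E)\le2\mu_-(J<\varepsilon)+(\varphi(0)/\varepsilon)^2\mu^{\otimes2}(E).$$
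The variables $T$, $Y_S$ and $\xi(\beta)$, with $\beta\sim\mu_-$, are tight. So the first term has small expectation for small $\varepsilon$, uniformly in $p$. Assumption 2 thus gives $\beta^1\cdot\beta^2/p\to q$ for two draws from $\mu_-$ as well.

By bounded moments, this convergence holds in $L^1$. Conditional averaging then gives $\beta^1\cdot\bar\beta/p\to q$ and $\|\bar\beta\|^2/p\to q$. Also $\|\beta^1\|^2/p\to\mu_2$.

*Step 2: Gaussian limits.* By Step 1, the Gram matrix of the two vectors $(\beta^l-\bar\beta)/\sqrt n$ tends to $(v/\alpha)I_2$. Hence $\xi(\beta^1)$ and $\xi(\beta^2)$ converge jointly to independent $\mathcal N(0,(v/\alpha)I_2)$ vectors.

Taking first and second moments of $\int\chi(\xi(\beta))\mu_-(\mathrm d\beta)$, for bounded continuous $\chi$, shows that the random law of $\xi$ under $\mu_-$ converges weakly in probability to this Gaussian. Moreover, $\xi(\beta_-^\star)$ has the law of $\xi(\beta^1)$ and is independent of $(\beta_S^\star,O^T\epsilon)$. So $(\beta_i^\star,Y_i)_{i\in S}$ converges to two independent copies of $(B,Y)$.

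*Step 3: posterior means.* The functions $\xi\mapsto\varphi(a-\xi)$ and $\xi\mapsto(a-\xi)\varphi(a-\xi)$ are bounded and Lipschitz, uniformly in $a$. When computing the means of $b$ and $O^T\epsilon$ under (6), we may therefore replace $\xi$ by its Gaussian limit and $T$ by $I_2$. Numerators and denominators change by $o_P(1)$. The denominators are bounded away from zero in probability, since $Y_S$ is tight. For $i\in S$ we obtain
$$m_i=\eta(Y_i)+o_P(1),\qquad\mathbb E[(O^T\epsilon)_i\mid X,y]=\frac{\sigma^2}{\tau^2}\big(Y_i-\eta(Y_i)\big)+o_P(1).$$
Since
$$z_i=\|x_i\|^2m_i+x_i^T(y-Xm)=\mathbb E\big[\|x_i\|^2\beta_i^\star+x_i^T\epsilon\mid X,y\big],$$
it follows that $z_i=w(Y_i)+o_P(1)$.

The first two triples $(\beta_i^\star,m_i,z_i)$ thus converge to independent copies of the claimed limit. By exchangeability, the empirical distribution converges weakly in probability. Jensen's inequality bounds the fourth moments of $m_i$ and $z_i$, which upgrades the convergence to $W_2$. Finally,
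$$v=\lim\mathbb E(\beta_1^\star-m_1)^2=\mathbb E(B-\eta(Y))^2>0,$$
so $0<\kappa<1$. ∎

### B.3 Proof of the lower bound

*Proof of Lemma 4.* Replacing $\nu$ by its $k$-fold convolution shows that $\mathcal L_s\subset\mathcal L_{s/k}$. For $s>1$ we have $s/\lceil s\rceil\in(1/2,1]$. It therefore suffices to treat $s\le1$.

*Step 1: two points with the same image.* The function $L$ in (5) is entire and satisfies $|L(x)|\le e^{|x|^2/(2\tau^2)}$. If it had no zeros, Hadamard's theorem would make it the exponential of a polynomial of degree at most two. Then $\pi^\star$ would be Gaussian or a point mass. So $L$ has a zero, which is necessarily nonreal, and the meromorphic function $w$ has a pole there.

Near this pole, $w$ takes every sufficiently large value. Since $w(\mathbb R)=\mathbb R$, there are $\xi_0\in\mathbb R$ and $\xi_1\notin\mathbb R$ with $L(\xi_1)\ne0$ and
$$w(\xi_0)=w(\xi_1)=:a\in\mathbb R.$$
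By the definition of $w$,
$$\gamma:=|\eta(\xi_1)-\eta(\xi_0)|=\frac{1-\kappa}\kappa|\xi_1-\xi_0|>0.$$
Let $I=[\xi_0-1,\xi_0+1]$. The zeros of $L$ are isolated, so there is a bounded domain $U\supset I\cup\{\xi_1\}$ whose closure avoids them. Put $R=1+\sup_U|w|$. None of these choices depends on $s$ or $\Phi$.

*Step 2: propagation of smallness.* Let $\Phi=s\log\Lambda$ and $\delta=\sup_{[-R,R]}|\Phi'-f|$. We may assume $\delta\le\min(1,\gamma/2)$, and we normalize $\Lambda(a)=1$. Then $|\Phi|\le C$ on $[-R,R]$. The function $\Lambda$ is entire, and positivity of $\nu$ gives
$$|\Lambda(\xi)|\le\Lambda(\operatorname{Re}\xi)\le e^{C/s}\qquad(|\xi|\le R).$$
By Cauchy's estimate, $\Lambda'$ obeys the same bound for $|\xi|\le R-1$. Hence
$$H(x)=s\Lambda'(w(x))-\eta(x)\Lambda(w(x))$$
is holomorphic on $U$, with $|H|\le e^{C/s}$ there.

On $I$ we have $H=\Lambda(w)\,[\Phi'(w)-f(w)]$, so $|H|\le\delta e^{C/s}$. At $\xi_1$ we have $H(\xi_1)=\Phi'(a)-\eta(\xi_1)$. Since $f(a)=\eta(\xi_0)$, this gives $|H(\xi_1)|\ge\gamma/2$. Lemma 6 now yields $\gamma/2\le\delta^\theta e^{C/s}$, which proves the claim. ∎

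To each fit we attach the convex function
$$\Phi(x)=s\log\int\exp\Big\{\frac{xb-(1+\varepsilon_p)b^2/2}{s}\Big\}\pi(\mathrm db),$$
which belongs to $\mathcal L_s$. Write $\hat z_i=z_i(u)$. The normalizing constant of $Q_i$ is at least $e^{\Phi(\hat z_i)/s}$, and $0\le1+\varepsilon_p-\|x_i\|^2\le2\varepsilon_p$. So for every real $t$,
$$\Phi(\hat z_i+t)-\Phi(\hat z_i)\ \ge\ s\log\mathbb E_{Q_i}e^{(tb-\varepsilon_pb^2)/s}\ \ge\ tu_i-\varepsilon_p\mathbb E_{Q_i}b^2,\tag{7}$$
where the last step is Jensen's inequality.

For fixed $\ell\in(0,1]$, call an index $i$ *$\ell$-good* if
$$\max\{|u_i-m_i|,\ |\hat z_i-z_i|,\ |m_i-f(z_i)|\}\le\ell\quad\text{and}\quad\mathbb E_{Q_i}b^2\le p^{1/3}.$$
Uniformly over fits,
$$\frac1p\#\{i\text{ not }\ell\text{-good}\}\le\frac{C\mathcal E}{\ell^2}+o_P(1).\tag{8}$$
For the first condition, this follows from Markov's inequality, the identity $\hat z-z=-A(u-m)$, and (3). For the second, Lemma 7 gives $V_i\le sp^{1/20}\le p^{3/10}$ outside $o_P(p)$ indices. Also $m_i^2\le p^{1/4}$ outside $o_P(p)$ indices. Together with $|u_i-m_i|\le1$, these bounds give $V_i+u_i^2\le p^{1/3}$ for large $p$.

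**Lemma 8.** *Let $\omega(R,\ell)$ be the infimum of $\mathbb P(w(Y)\in I)$ over intervals $I\subset[-R-3,R+3]$ of length $\ell$. There are constants $c_2>0$ and $C_2\ge1$ with the following property. For all fixed $R\ge1$ and $\ell\in(0,1]$, w.h.p. every fit with $\mathcal E\le c_2\,\omega(R,\ell)\ell^2$ satisfies*
$$\sup_{[-R,R]}|\Phi'-f|\le C_2\ell.$$

*Proof.* The law of $w(Y)$ has a positive continuous density. By Lemma 3 and uniform convergence of distribution functions, w.h.p. each interval in the definition of $\omega$ contains at least $\omega p/2$ of the $z_i$. For small $c_2$, (8) shows that one of these indices is $\ell$-good.

Given $|x|\le R$, choose a good $i$ with $z_i\in[x+2\ell,x+3\ell]$. Then $\hat z_i-x\ge\ell$. Convexity and (7), with $t=x-\hat z_i$, give
$$\Phi'(x)\le\frac{\Phi(\hat z_i)-\Phi(x)}{\hat z_i-x}\le u_i+\frac{p^{-1/15}}\ell\le f(x)+(3+3/\kappa)\ell$$
for large $p$. The interval $[x-3\ell,x-2\ell]$ gives the matching lower bound. ∎

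*Proof of Theorem 1.* Take $R$ and $C_0$ from Lemma 4, and set $\ell=e^{-C_0/s_0}/(2C_2)$. By Lemma 4, the conclusion of Lemma 8 fails for every fit with $s\ge s_0$. For this fixed $R$ we have $\omega(R,\ell)\ge c\ell$. So w.h.p. every such fit has $\mathcal E\ge c\ell^3\ge e^{-C_1/s_0}$. ∎

*Proof of Corollary 1.* We have $x_i^T(y-Xm)=z_i-\|x_i\|^2m_i$. By Lemma 3,
$$\|X^T(y-Xm)\|^2/p\overset P\to(1-\kappa)^2\,\mathbb E(Y-\eta(Y))^2.$$
The limit is positive because $\mathbb E\eta(Y)^2\le\mu_2<\mathbb EY^2$. Since $\|X\|_{\rm op}\le C$, there is $c>0$ such that w.h.p. every fit with $\mathcal E\le c$ has $\|y-Xu\|^2/n\ge c$. Apply Theorem 1 with $s_0=\min(1,\lambda c)$. ∎

### B.4 Proof of the upper bound

*Proof of Lemma 5.* Let $\Psi$ be a primitive of $g$ that is real on $\mathbb R$. For real $b$, put $x_b=g^{-1}(b)$ and $\Psi^*(b)=bx_b-\Psi(x_b)$. Thus $(\Psi^*)''(b)=1/g'(x_b)\ge1/(1-a')$.

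For real $x$, let $E_x(\xi)=\Psi(x+\xi)-\Psi(x)-g(x)\xi$. Cauchy's estimate gives $E_x(\xi)=g'(x)\xi^2/2+O(|\xi|^3)$ near zero, uniformly in $x$. So there is $r>0$ such that
$$\operatorname{Re}E_x(\xi)\le(\operatorname{Re}\xi)^2-\frac a4(\operatorname{Im}\xi)^2\qquad\text{for }|\operatorname{Re}\xi|,|\operatorname{Im}\xi|\le r.\tag{9}$$

*Step 1: the prior.* Define
$$\rho(b)=\frac1{2\pi\mathrm is}\int_{x_b-\mathrm ir}^{x_b+\mathrm ir}e^{(\Psi(\xi)-\xi b)/s}\,\mathrm d\xi=\frac{e^{-\Psi^*(b)/s}}{2\pi s}\int_{-r}^re^{E_{x_b}(\mathrm it)/s}\,\mathrm dt .$$
This is real by conjugation symmetry. Rescale $t$ by $\sqrt s$ and use (9) for domination. As $s\to0$, uniformly in $b$,
$$\rho(b)=(1+o(1))\big(2\pi sg'(x_b)\big)^{-1/2}e^{-\Psi^*(b)/s}.\tag{10}$$
So $\rho>0$ for small $s$. Since $(\Psi^*)''\ge1/(1-a')>1$, the function $e^{b^2/(2s)}\rho(b)$ is integrable. Let $\pi_s$ have density proportional to it.

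*Step 2: its Laplace transform.* We claim that, uniformly in real $x$,
$$\int e^{(xb-\Psi(x))/s}\rho(b)\,\mathrm db=1+O(e^{-c/s}).\tag{11}$$
Substitute $b=g(x)+t$, and fix $t_0>0$ with $2t_0^2/a^2\le ar^2/8$. Strong convexity gives $xb-\Psi(x)-\Psi^*(b)\le-t^2/2$. By (10), the region $|t|>t_0$ contributes $O(e^{-c/s})$.

For $|t|\le t_0$, the integrand in (11) equals
$$\frac1{2\pi\mathrm is}\int_{x_b-x-\mathrm ir}^{x_b-x+\mathrm ir}e^{(E_x(\xi)-t\xi)/s}\,\mathrm d\xi,\qquad\text{with }|x_b-x|\le t_0/a .$$
Move this contour to $[-\mathrm ir,\mathrm ir]$. On the two horizontal connecting segments, (9) gives $\operatorname{Re}(E_x(\xi)-t\xi)\le-ar^2/8$. So the error is $O(e^{-c/s})$. Integrating over $|t|\le t_0$ leaves
$$\frac1{2\pi\mathrm i}\int_{-\mathrm ir}^{\mathrm ir}e^{E_x(\xi)/s}\,\frac{e^{t_0\xi/s}-e^{-t_0\xi/s}}{\xi}\,\mathrm d\xi.\tag{12}$$

Let $\Gamma_\pm$ be the polygonal path with successive vertices $-\mathrm ir$, $\pm t_0/2-\mathrm ir$, $\pm t_0/2+\mathrm ir$, $\mathrm ir$. On $\Gamma_\pm$ we have $|\xi|\ge c$, and (9) gives $\operatorname{Re}(E_x(\xi)\mp t_0\xi)\le-c$.

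The integrand in (12) is holomorphic, so we may move the contour to $\Gamma_+$. There the term containing $e^{-t_0\xi/s}$ is $O(e^{-c/s})$. Move the other term to $\Gamma_-$, where it is also $O(e^{-c/s})$. This second move collects the residue $1$ at the origin, which proves (11).

*Step 3: part (i).* By (11), the convex function $\Psi_s(x)=s\log\int e^{xb/s}\rho(b)\,\mathrm db$ satisfies $\sup|\Psi_s-\Psi|\le e^{-c/s}$ for small $s$. Its derivative is $\dot K(x/s,1/s)$. Since $0<\Psi''\le1$, difference quotients with step $h$ give $|\Psi_s'-g|\le h/2+2e^{-c/s}/h$. Take $h=e^{-c/(2s)}$.

*Step 4: part (ii).* By (10), the density of $\pi_s^{(\gamma,d)}$ is proportional to $(1+o(1))\,g'(x_b)^{-1/2}e^{-W(b)/s}$, where
$$W(b)=\Psi^*(b)+(ds-1)b^2/2-s\gamma b .$$
Here $W''(b)=1/g'(x_b)+O(s)$, and $b\mapsto g'(x_b)$ is Lipschitz with values in $[a,1-a']$.

Let $b_0$ minimize $W$. The density of $(b-b_0)/\sqrt{sg'(x_{b_0})}$ converges to the standard normal density and has a fixed Gaussian envelope. Both statements are uniform in $\gamma$ and $|ds-1|\le s$. Its moments and quantiles therefore converge uniformly, which gives (ii). ∎

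*Proof of Theorem 2.* Let $g$ be as in Lemma 5, fix a small $s$, and use the prior $\pi_s$. By part (ii) and the Hessian formula in (2), w.h.p.
$$s\nabla^2M_p\succeq X^TX+\Big(\frac1{1-a'/2}-1-\varepsilon_p\Big)I\succeq\frac{a'}4I\qquad\text{on }\mathbb R^p.$$
Let $u$ be the minimizer, and define a comparison point by $\tilde u_i=\dot K(z_i/s,d_i)$. Since $\partial_uG(\cdot,d)$ is the inverse of $\dot K(\cdot,d)$,
$$s\nabla M_p(\tilde u)=z(m)-z(\tilde u)=A(\tilde u-m).$$
Strong convexity then gives $\|u-m\|\le(1+4\|A\|_{\rm op}/a')\|\tilde u-m\|$.

Next, $|\partial_d\dot K|=\frac12|\operatorname{Cov}(b,b^2)|\le C_s(1+|\dot K|)$ by part (ii). By Grönwall's inequality, replacing $d_i$ by $1/s$ changes $\tilde u_i$ by at most $C_s\varepsilon_p(1+|z_i|)$. Part (i) and Lemma 3 now yield
$$\mathcal E\le C_{a'}\Big(\mathbb E\big[(g-f)^2(w(Y))\big]+e^{-c/s}\Big)+o_P(1),\tag{13}$$
where $C_{a'}$ depends on $g$ only through $a'$.

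(a) By (C) and (3), $0<f'\le1-2a'$ for some $a'>0$. Put $g_k(x)=\mathbb Ef(x+Z/k)+x/k$. This function is entire, and its derivative is bounded on strips. For large $k$, it satisfies $1/k\le g_k'\le1-a'$ and $|g_k(x)-f(x)|\le(1+|x|)/k$ on $\mathbb R$. In (13), take $k$ large and then $s$ small.

(b) By (A) and Cauchy's estimate, $\operatorname{Re}w'\ge(1-\kappa)/2$ on a thin strip. Hence $|w(\xi)-w(\xi')|\ge\frac{1-\kappa}2|\xi-\xi'|$ there. So $w$ is injective on this strip, and its image contains a strip around $\mathbb R$. On the latter strip, $f=\eta\circ w^{-1}$ is holomorphic with bounded derivative. By (A), (C) and (3), $0<\inf_{\mathbb R} f'\le\sup_{\mathbb R} f'<1$. Apply (13) with $g=f$. ∎

### B.5 Coverage

*Proof of Proposition 1.* Up to an additive constant,
$$2sM_p(u)=\|y-Xu\|^2+(\sigma^2/\Delta^2)\|u-\mu\mathbf 1\|^2,$$
so $u=m$. Each $Q_i$ is Gaussian with variance $s/(\|x_i\|^2+\sigma^2/\Delta^2)$, which tends to $v$ uniformly in $i$. Since $B-\eta(Y)\sim\mathcal N(0,v)$, Lemma 3 gives the claim. ∎

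*Proof of Theorem 3.* For small $\delta$, define $t>0$ by $\delta=e^{-2C_1/t^2}$. By Theorem 1 with $s_0=t^2$, w.h.p. every fit with $\mathcal E\le\delta$ has $s<t^2$.

*Part (a).* For such a fit, Lemma 7 and Markov's inequality show that $V_i\le t$ and $|u_i-m_i|\le\sqrt t$ outside a fraction $Ct+\delta/t+o_P(1)$ of the indices. By Chebyshev's inequality, the $i$-th interval lies within $\sqrt{2V_i/\zeta}$ of $u_i$. Lemma 3 therefore gives
$$\mathcal R_\zeta\le\mathbb P\big(|B-\eta(Y)|\le C\sqrt t\big)+Ct+\delta/t+o_P(1).$$
Since $\eta$ is strictly increasing and $Y$ has a density given $B$, we have $\mathbb P(B=\eta(Y))=0$. So the deterministic terms tend to zero with $\delta$.

*Part (b), upper bound.* Take $\ell=t$ and $R=t^{-1/2}$. The density of $Y$ is at least $ce^{-Cx^2}$, and $w$ is bi-Lipschitz by (A). So $\omega(R,\ell)\ge cte^{-C/t}$. For small $\delta$, Lemma 8 thus applies to all fits with $\mathcal E\le\delta$.

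By (8), Lemma 3 and Markov's inequality, w.h.p. all but a fraction $Ct$ of the indices are $t$-good and have $|z_i|\le R-2$. For such an index, $|\Phi'-u_i|\le Ct$ on $[\hat z_i-t,\hat z_i+t]$. The first inequality in (7) then gives
$$s\log\mathbb E_{Q_i}\exp\Big\{\frac{\pm t(b-u_i)-\varepsilon_pb^2}s\Big\}\le Ct^2 .$$
The set $\{b\ge\hat q_{i,1-\zeta/2},\ b^2\le4p^{1/3}/\zeta\}$ has $Q_i$-probability at least $\zeta/4$. Restricting the expectation to this set, with the plus sign, gives
$$t(\hat q_{i,1-\zeta/2}-u_i)\le Ct^2+s\log(4/\zeta)+4p^{-1/15}/\zeta .$$
Since $s<t^2$, we obtain $\hat q_{i,1-\zeta/2}\le u_i+Ct$ for large $p$. The minus sign gives $\hat q_{i,\zeta/2}\ge u_i-Ct$ in the same way.

Such an index is therefore covered only if $|\beta_i^\star-m_i|\le Ct$. Since $\inf\eta'>0$, the variable $B-\eta(Y)$ has a bounded density. By Lemma 3, w.h.p. $\mathcal R_\zeta\le Ct$, as required.

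*Part (b), lower bound.* Use the fit of Theorem 2(b), with $s$ chosen so that $e^{-c/s}=\delta$. By Lemma 5(ii), each interval contains $[u_i-c_\zeta\sqrt s,\,u_i+c_\zeta\sqrt s]$. At most a fraction $C\delta/s$ of the indices have $|u_i-m_i|>c_\zeta\sqrt s/2$. Hence
$$\mathcal R_\zeta\ge\mathbb P\big(|B-\eta(Y)|<c_\zeta\sqrt s/2\big)-C\delta/s-o_P(1).$$
Under (C) and (A), $\eta$ is a $1$-Lipschitz bijection of $\mathbb R$. So the event above contains $\{|Y-\eta^{-1}(B)|<c_\zeta\sqrt s/2\}$. Restricting $B$ to a bounded set of positive probability shows that this event has probability at least $c\sqrt s$. Since $s$ is a constant multiple of $1/\log(1/\delta)$, the lower bound follows. ∎
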